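\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Res}{\ensuremath{\mathsf{Res}}}
\newcommand{\B}{\ensuremath{\mathsf{B}}}
\newcommand{\ax}{\ensuremath{\mathsf{Axiom}}}
\newcommand{\jn}{\ensuremath{\mathsf{Join}}}
\newcommand{\var}{\ensuremath{\mathsf{var}}}
\newcommand{\enc}{\ensuremath{\mathsf{enc}}}
\newcommand{\dist}{\ensuremath{\mathsf{dist}}}
\newcommand{\seq}{\Rightarrow}

\begin{document}

\title{Res($k-1$) Polynomially Simulates OBDD Join Refutations of $k$-CNFs,
and Res($k-2$) Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Resolution and Ordered Binary Decision Diagrams (OBDDs) are two standard means
of refuting a formula in Conjunctive Normal Form (CNF). The simplest OBDD
refutations fix one variable order and use only the join rule, that is,
conjunction.

Tveretina claimed that resolution simulates these refutations polynomially.
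Buss, Itsykson, Knop and Sokolov later found counterexamples. We ask how much
has to be added to resolution to make the claim true.

We answer in terms of $\Res(d)$, which extends resolution by conjunctions of at
most $d$ literals. For fixed $k\geq 2$ and $d\geq 1$, $\Res(d)$ polynomially
simulates OBDD join refutations of $k$-CNFs if and only if $d\geq k-1$. In
particular, the claim fails for 3-CNFs, where $\Res(2)$ repairs it. For CNFs of
unrestricted width, unbounded conjunctions give a polynomial simulation, so
extension variables are not needed. Conjunctions of $n^{\varepsilon}$ literals
do not suffice, where $n$ is the size of the OBDD refutation and
$\varepsilon>0$ is a small constant.
\end{abstract}

\section{Introduction}

Different methods of proving that a formula is unsatisfiable can produce proofs
of very different sizes. When one method cannot keep up with another, it is
natural to look for the feature that it lacks. We identify this feature for
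resolution and the most basic use of OBDDs.

{\bf Proof systems.}
We work in the framework of Cook and Reckhow \cite{CR}. One refutation system
polynomially simulates another on a class of CNFs if every refutation of such a
CNF in the second system can be replaced by an at most polynomially larger one
in the first.

Resolution is the lowest level of the hierarchy
$\Res(1),\Res(2),\dots$ of Kraj\'{\i}\v{c}ek \cite{K}. The lines of $\Res(d)$
are disjunctions of conjunctions of at most $d$ literals. With no bound on $d$
we obtain $\Res(\infty)$, a Frege system of depth two. None of these systems
introduces new variables.

{\bf Resolution versus OBDDs.}
Atserias, Kolaitis and Vardi \cite{AKV} defined proof systems whose lines are
OBDDs. We consider the weakest one, often written OBDD($\wedge$). It fixes a
variable order, represents clauses by OBDDs ($\ax$), and forms conjunctions
($\jn$) until it reaches the constant false. It has no projection, weakening or
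reordering. In this paper an \emph{OBDD refutation} is always of this kind.

Groote and Zantema \cite{GZ} separated OBDDs from resolution on formulas that
are not CNFs, and asked what happens on CNFs. Tveretina \cite{T} claimed that an
OBDD refutation of a CNF of size $n$ yields a resolution refutation of size
$O(n^2)$. Her approach is to attach clauses to the nodes of each OBDD and to
follow the elimination of nodes by resolution steps.

The claim is false. Buss, Itsykson, Knop and Sokolov \cite{BIKS} gave CNFs, with
clauses of logarithmic width, that have polynomial OBDD refutations and require
quasi-polynomial resolution refutations. We show that describing nodes by sets
of clauses can nevertheless be made to work. Our question is:
\begin{quote}
What is the least $d$ for which the polynomial simulation claimed in \cite{T}
holds with $\Res(d)$ in place of resolution?
\end{quote}

{\bf Previous work.}
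Peltier \cite{P} simulated OBDDs by resolution with the extension rule. We know
of no earlier polynomial simulation by a Frege system of bounded depth, so it is
not evident that even $d=\infty$ works. The closest lower bound is the one in
\cite{BIKS}, which concerns $d=1$ and clauses of growing width.

The opposite direction is better understood. Segerlind \cite{S} showed that
OBDD proofs with a fixed order do not polynomially simulate $\Res(O(\log n))$,
even with weakening. OBDD refutations in our sense do not even simulate
tree-like resolution \cite{BIKRS}.

{\bf Main results.}
We prove one simulation and two lower bounds. All constants hidden in the
statements of the three theorems are absolute.

\begin{theorem}\label{th:sim}
Let $k\geq 2$. If a $k$-CNF has an OBDD refutation of size $n$, then it has a
$\Res(k-1)$ refutation with $O(n^5)$ lines, which can be constructed in
polynomial time. In particular, $\Res(\infty)$ polynomially simulates OBDD
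refutations of all CNFs.
\end{theorem}

\begin{theorem}\label{th:narrow}
Let $k\geq 3$ and $r\geq\max(k,15)$. There is a $k$-CNF of size $2^{O(k^2r)}$
with an OBDD refutation of size $2^{O(k^2r)}$, all of whose $\Res(k-2)$
refutations have at least $2^{r^2-1}$ lines.
\end{theorem}

\begin{theorem}\label{th:wide}
For every sufficiently large $r$ there is a CNF of size $2^{O(r)}$ with an OBDD
refutation of size $2^{O(r)}$, all of whose $\Res(2^r)$ refutations have size
$2^{\Omega(r^{3/2})}$.
\end{theorem}

In terms of the size $n$ of the OBDD refutation, Theorem~\ref{th:narrow} gives
the bound $n^{\Omega(\log n)}$ for fixed $k$. Theorem~\ref{th:wide} gives
$n^{\Omega(\sqrt{\log n})}$ for $\Res(n^\varepsilon)$, for some
$\varepsilon>0$. The first two theorems answer our question exactly.

\begin{corollary}
Fix $k\geq 2$ and $d\geq 1$. Then $\Res(d)$ polynomially simulates OBDD
refutations of $k$-CNFs if and only if $d\geq k-1$.
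\end{corollary}

The simulation describes a node by the clauses that remain after fixing one path
to it. It then proves that different paths to the same node leave equivalent
sets of clauses. Clauses untouched by a path are input clauses and need not be
mentioned. All others have lost a literal, which explains the value $k-1$.

The lower bounds build on several known ideas. We simplify DNFs by random
substitutions, as is usual for $\Res(d)$ \cite{SBI}, and then follow false lines
backwards with an adversary \cite{Pu}. Making information expensive by hiding it
at one of many places is the idea behind lower bounds for relativised formulas
\cite{DR,ALN}. The adversary for Theorem~\ref{th:narrow} adapts the pebbling
argument for binary trees \cite{PH}. The proofs below are self-contained.

{\bf The remainder of the paper.}
Section~\ref{sec:pre} fixes notation and proves some elementary lemmas.
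Section~\ref{sec:sys} defines the proof systems. Section~\ref{sec:sim} develops
the simulation and Section~\ref{sec:hard} the hard formulas. The theorems are
proved in Section~\ref{sec:main}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Conjunctive and Disjunctive Normal Forms}

A clause is a disjunction of literals on distinct variables, and a term is a
conjunction of literals. We treat both as sets. A CNF is a set of clauses and a
DNF is a set of terms. In a $k$-CNF or $k$-DNF each member has at most $k$
literals. A clause is also regarded as a 1-DNF. The negation $\lnot C$ of a
clause is a term. We write $\bot$ for the empty clause and $\top=\lnot\bot$ for
the empty term.

For a partial assignment $a$, the CNF $\varphi|_a$ results from $\varphi$ by
deleting the satisfied clauses and the falsified literals. The \emph{zeros} of an
assignment are the variables that it sets to $0$. We write
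$[N]=\{1,\dots,N\}$.

\subsection{Ordered Binary Decision Diagrams}

An OBDD \cite{B} for the order $x_1\prec\dots\prec x_v$ is a rooted directed
acyclic graph with leaves labelled $0$ or $1$. Each inner node tests a variable
and has a $0$-successor and a $1$-successor, and the variables increase along
every path. Its size $|\B|$ is the number of its nodes, including the leaves.

A \emph{prefix} of length $i$ is an assignment to $x_1,\dots,x_i$. A prefix
leads from the root to a node that computes the corresponding restriction of the
function. Hence the prefixes of a given length yield at most $|\B|$ different
restrictions.

Conversely, suppose that a function can be evaluated by reading
$x_1,\dots,x_v$ once, in this order, with $b$ bits of memory, where the update
rule may depend on the index of the variable. Taking the memory states as nodes
gives an OBDD of size at most $v2^b+2$.

\subsection{Notations and Technical Background}

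For CNFs $\psi$ and $\chi$ on disjoint variables, their \emph{product} is
\[
\psi\otimes\chi=\{C\vee D\mid C\in\psi,\ D\in\chi\}.
\]
It is equivalent to $\psi\vee\chi$. If its clauses are listed lexicographically,
then every initial segment is a union of two products of subsets of $\psi$ and
$\chi$.

The next two lemmas are used only for the lower bounds.

\begin{lemma}\label{lem:owners}
Let $\xi_1,\dots,\xi_M$ be independent random variables with finite ranges.
Consider at most $Q$ events, each with a \emph{support} $J\subseteq[M]$ of size
at most $d$ and an \emph{owner} $i\in J$. Suppose that each event is determined
by $(\xi_j)_{j\in J}$, and has probability at most $\eta$ conditioned on any
values of $(\xi_j)_{j\neq i}$. Then the probability that the events which occur
have at least $t$ different owners is at most $(Q\eta)^{\lceil t/d\rceil}$.
\end{lemma}

\begin{proof}
Put $e=\lceil t/d\rceil$. Fewer than $e$ supports cover fewer than $t$ indices.
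So if there are $t$ owners, we can greedily choose $e$ occurring events such that
the owner of each lies outside the supports of the earlier ones. There are at
most $Q^e$ such sequences. In a fixed sequence, each event has probability at
most $\eta$ conditioned on the earlier ones. \qed
\end{proof}

\begin{lemma}\label{lem:hit}
Partition a set of variables into groups of size $2d$. In each group
independently, declare one uniformly random variable \emph{live}. Let
$\mathcal H$ be a family of sets of at most $d$ variables. The probability that
some inclusion-minimal hitting set of $\mathcal H$ has at least $t$ elements, all
of them live, is at most $2^{-t}$.
\end{lemma}

\begin{proof}
We use the standard search tree for hitting sets. Order $\mathcal H$, and
consider the sequences $z_1,\dots,z_t$ in which each $z_i$ belongs to the first
set missed by $z_1,\dots,z_{i-1}$. There are at most $d^t$ of them. The entries
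of a sequence are distinct, so they are all live with probability at most
$(2d)^{-t}$. A minimal hitting set with at least $t$ elements contains such a
sequence, since each of its proper subsets misses a set. \qed
\end{proof}

\section{OBDDs and DNF Resolution as Proof Systems}\label{sec:sys}

\begin{definition}[OBDD refutation]\normalfont
An OBDD refutation of a CNF $\varphi$ is a sequence $\B_1,\dots,\B_L$ of OBDDs
for one common order, such that $\B_L$ computes the constant $0$ and each $\B_t$
is obtained by one of two rules:
\begin{itemize}
\item $\ax$: $\B_t$ computes a clause of $\varphi$;
\item $\jn$: $\B_t$ computes $\B_p\wedge\B_q$ for some $p,q<t$.
\end{itemize}
Its size is $\sum_t|\B_t|$.
\end{definition}

In \cite{T} only inner nodes are counted, and the result of a join is measured
before it is reduced. These conventions change sizes only polynomially.

\begin{lemma}\label{lem:memory}
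Let $\varphi$ be an unsatisfiable CNF with $m$ clauses and $v$ ordered
variables. Suppose that its clauses can be listed so that every initial segment
can be evaluated in this variable order with $b$ bits of memory. Then $\varphi$
has an OBDD refutation of size $O(mv2^b)$.
\end{lemma}

\begin{proof}
Join the clauses one at a time. This gives fewer than $2m$ OBDDs, each of size at
most $v2^b+2$. \qed
\end{proof}

\begin{definition}[DNF resolution]\normalfont
A $\Res(d)$ refutation of $\varphi$ is a sequence of $d$-DNFs ending in $\bot$.
The \emph{initial lines} are the clauses of $\varphi$, the lines
$x\vee\lnot x$, and $\top$. Every other line follows from earlier ones by
weakening, $\wedge$-introduction or cut:
\[
\frac{F}{F\vee G}\qquad\quad
\frac{F\vee T\qquad G\vee T'}{F\vee G\vee(T\wedge T')}\qquad\quad
\frac{F\vee C\qquad G\vee\lnot C}{F\vee G}
\]
Here $F,G$ are DNFs, $T,T'$ are terms and $C$ is a clause. The size of a
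refutation is its number of symbols.
\end{definition}

The line $\top$ is only a convenience, since an inference that removes the term
$\top$ can be replaced by a weakening of its other premise. The system $\Res(1)$
is equivalent to resolution. Our lower bounds use only that the rules are sound
and have at most two premises.

\section{Simulating OBDDs by Res($k-1$)}\label{sec:sim}

Let $\B_1,\dots,\B_L$ be an OBDD refutation of size $n$ of a $k$-CNF $\varphi$,
where $k\geq2$. We reduce the OBDDs and discard unused clauses and variables.
The OBDD of a clause has a node for each literal. So $\varphi$ has at most $n$
literal occurrences, and its variables are $x_1\prec\dots\prec x_v$ with
$v\leq n$. Let $\varphi_t\subseteq\varphi$ be the set of clauses from which
$\B_t$ is derived. Then $\B_t$ computes $\varphi_t$.

\begin{example}\normalfont
Suppose that
\[
\varphi_t=(x_1\vee x_2\vee x_3)\wedge(x_1\vee x_2\vee\lnot x_3)
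\wedge(\lnot x_1\vee x_2).
\]
The prefix $x_1=0$ leaves $(x_2\vee x_3)\wedge(x_2\vee\lnot x_3)$, and the prefix
$x_1=1$ leaves $x_2$. These CNFs are equivalent, so both prefixes lead to the
same node. The simulation records this by deriving that each CNF implies every
clause of the other. One of these implications is the 2-DNF
\[
(\lnot x_2\wedge\lnot x_3)\vee(\lnot x_2\wedge x_3)\vee x_2 .
\]
\end{example}

\subsection{Tails and Sequents}

A \emph{tail of level $i$} is either $\bot$ or the result of deleting all
literals on $x_1,\dots,x_i$ from a clause of $\varphi$. There are at most $n+1$
tails altogether. If $a$ is a prefix of length $i$, then $\varphi_t|_a$ is a set
of tails of level $i$.

For a set $\psi$ of tails and a disjunction $E$ of literals, the \emph{sequent}
$\psi\seq E$ is the DNF
\[
E\ \vee\bigvee_{D\in\psi\setminus\varphi}\lnot D .
\]
A tail outside $\varphi$ is a proper part of a clause of $\varphi$. Therefore
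every sequent is a $(k-1)$-DNF. Enlarging $\psi$ or $E$ is a weakening.

We begin the simulation by deriving $D\vee\lnot D$ for all tails
$D\notin\varphi$. With $\wedge$-introduction this takes $O(n^2)$ steps.

\begin{lemma}\label{lem:seq}
Let $\psi,\chi$ be sets of tails, and let $E,G$ be possibly empty disjunctions of
literals.
\begin{enumerate}
\item If $E$ contains some $D\in\psi$, then $\psi\seq E$ can be derived in one
step.
\item From $\chi\seq E$ and the sequents $\psi\seq D\vee G$ for all $D\in\chi$,
the sequent $\psi\seq E\vee G$ can be derived in $O(n)$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, weaken $D$ if $D\in\varphi$, and weaken $D\vee\lnot D$
otherwise. For the second, start from $\chi\seq E$. For each
$D\in\chi\setminus\varphi$ in turn, cut the term $\lnot D$ against
$\psi\seq D\vee G$. Finish with a weakening if necessary. \qed
\end{proof}

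\subsection{Simulation of the Join Rule}

For each $t$ and $0\leq i\leq v$, choose a set $P_{t,i}$ of at most $|\B_t|$
prefixes of length $i$, one for each function $\varphi_t|_a$. The member of
$P_{t,i}$ that gives the same function as a prefix $a$ is the
\emph{$t$-representative} of $a$. Let $A_0$ contain only the empty prefix, and
put
\[
A_{i+1}=\{\,ac\mid a\in P_{1,i}\cup\dots\cup P_{L,i},\ c\in\{0,1\}\,\}.
\]
Then $|A_i|\leq 2n$. The sets $A_i$ are shared by all OBDDs of the refutation.
Because of this, no derivation will have to be repeated for a prefix that becomes
relevant only later.

\begin{definition}\normalfont
The OBDD $\B_t$ is \emph{certified} once the sequent $\varphi_t|_a\seq E$ has
been derived for all $i$, all $a\in A_i$, and all tails $E$ of level $i$ with
$\varphi_t|_a\models E$.
\end{definition}

\begin{lemma}\label{lem:join}
Suppose that $\B_p$ and $\B_q$ are certified. In $O(n^3|\B_p||\B_q|)$ steps we can
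derive all sequents
\[
\varphi_p|_a\cup\varphi_q|_b\seq E
\]
in which, for some $i$, we have $a\in P_{p,i}$, $b\in P_{q,i}$, and $E$ is a tail
of level $i$ implied by $\varphi_p|_a\cup\varphi_q|_b$.
\end{lemma}

\begin{proof}
There are $O(n^2|\B_p||\B_q|)$ such sequents. We derive each in $O(n)$ steps, by
downward induction on $i$. Write $\psi=\varphi_p|_a\cup\varphi_q|_b$. If $i=v$,
the only tail of level $i$ is $\bot$. Then $E=\bot\in\psi$, and
Lemma~\ref{lem:seq}(1) applies.

Let $i<v$, $x=x_{i+1}$ and $c\in\{0,1\}$. Let $\ell$ be the literal falsified by
$x=c$. We derive $\psi\seq E\vee\ell$. If $\lnot\ell\in E$, this is a weakening
of $x\vee\lnot x$. Otherwise $E'=E\setminus\{\ell\}$ is a tail of level $i+1$,
and it is implied by
\[
\psi'=\psi|_{x=c}=\varphi_p|_{ac}\cup\varphi_q|_{bc}.
\]
Let $a'$ be the $p$-representative of $ac$ and $b'$ the $q$-representative of
$bc$. Put $\chi=\varphi_p|_{a'}\cup\varphi_q|_{b'}$. We proceed in three stages.
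\begin{enumerate}
\item Since $\chi$ is equivalent to $\psi'$, the sequent $\chi\seq E'$ is
available by induction.
\item Each $D\in\chi$ is implied by $\varphi_p|_{ac}$ or by $\varphi_q|_{bc}$.
Both $ac$ and $bc$ lie in $A_{i+1}$, and both OBDDs are certified. So
$\psi'\seq D$ is a weakening of an available sequent.
Lemma~\ref{lem:seq}(2) gives $\psi'\seq E'$.
\item For each $D\in\psi'$, either $D$ or $D\vee\ell$ belongs to $\psi$. So
Lemma~\ref{lem:seq}(1) gives $\psi\seq D\vee\ell$. Lemma~\ref{lem:seq}(2) now
gives $\psi\seq E'\vee\ell$, which is $\psi\seq E\vee\ell$.
\end{enumerate}
A cut on $x$ between the results for $c=0$ and $c=1$ yields $\psi\seq E$. \qed
\end{proof}

\subsection{Invariant}

\begin{lemma}\label{lem:cert}
All of $\B_1,\dots,\B_L$ can be certified in $O(n^5)$ steps.
\end{lemma}

\begin{proof}
We certify the OBDDs in order. Let $a\in A_i$, and let $E$ be a tail of level $i$
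with $\varphi_t|_a\models E$.

Suppose that $\B_t$ is an axiom. Since $E$ is not a tautology, $\varphi_t|_a$
consists of one clause, and this clause is contained in $E$. We apply
Lemma~\ref{lem:seq}(1).

Suppose that $\B_t$ is the join of $\B_p$ and $\B_q$. We first apply
Lemma~\ref{lem:join}, unless this has already been done for the pair $(p,q)$.
Let $a'$ and $b'$ be the $p$-representative and the $q$-representative of $a$.
Then $\chi=\varphi_p|_{a'}\cup\varphi_q|_{b'}$ is equivalent to
$\varphi_t|_a=\varphi_p|_a\cup\varphi_q|_a$, so $\chi\seq E$ is available. As
$\B_p$ and $\B_q$ are certified, one weakening gives $\varphi_t|_a\seq D$ for each
$D\in\chi$. Lemma~\ref{lem:seq}(2) gives $\varphi_t|_a\seq E$.

There are $O(n^4)$ tuples $(t,i,a,E)$, each costing $O(n)$ steps. The
applications of Lemma~\ref{lem:join} cost $O(n^5)$ in total, because
$\sum_{p,q}|\B_p||\B_q|\leq n^2$. \qed
\end{proof}

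\section{Formulas That Require Wide Terms}\label{sec:hard}

In Sections~\ref{sec:formula}--\ref{sec:adv} we fix $k\geq3$ and
$r\geq\max(k,15)$, and put
\[
d=k-2,\qquad h=3r,\qquad R=14dr.
\]
We encode a parity formula by a $k$-CNF that treats the two truth values
differently. That a variable of the parity formula is $0$ can be recorded by unit
clauses. That it is $1$ can be recorded by a $(d+1)$-CNF, which is too wide for
$\Res(d)$, or by naming one of very many witnesses. The lower bound has three
steps:
\begin{enumerate}
\item a line of a short refutation can remember only $O(r)$ ones;
\item it can remember only $O(r^2)$ zeros;
\item with our constants, this is too little to refute the parity formula.
\end{enumerate}

\subsection{The $k$-CNFs}\label{sec:formula}

Take disjoint \emph{columns} $Z_1,\dots,Z_{2^h-1}$, each with $R$ \emph{base
variables}. For an assignment $\alpha$ to them, let $c_i(\alpha)$ be the number
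of zeros in $Z_i$. Put $c_0(\alpha)=1$ and $c_{2^h}(\alpha)=0$. For
$0\leq p<2^h$, \emph{cell} $p$ is the CNF expressing
\[
c_p(\alpha)\equiv c_{p+1}(\alpha)\pmod 2,
\]
with one clause for each violating assignment to its one or two columns. The
union $\beta$ of the cells is an unsatisfiable Tseitin formula on a path with
parallel edges. Its clauses have $R$ or $2R$ literals. It has
$\Lambda=2^{O(dr)}$ literal occurrences, and every literal occurs. Put
\[
Q=d(d+1)(\Lambda+1)^{2d},\qquad \delta=\frac{1}{2^{dr}Qd},\qquad
N=\delta^{-2}=2^{O(d^2r)}.
\]

A \emph{position} of a clause $C\in\beta$ is a triple $\pi=(C,w,\lambda)$ with a
\emph{window} $w\in[N]$ and a \emph{label} $\lambda\in C$. We order the positions
of $C$ by window, and arbitrarily within a window. Each position has variables
$y_{\pi,j}$ and $q_{\pi,j}$ for $0\leq j\leq d$. The variables with second index
$j$ form \emph{rail} $j$. A position with a positive label has one more variable
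$x_\pi$. Call $\pi$ \emph{odd} if $y_{\pi,0}\oplus\dots\oplus y_{\pi,d}=1$.

The CNF $\varphi_{k,r}$ expresses the following constraints, with one clause for
each violating assignment to the variables of a constraint.
\begin{enumerate}
\item[(F1)] $q_{\pi,j}=q_{\pi^-,j}\oplus y_{\pi,j}$, where $\pi^-$ is the
preceding position of the same clause. At a first position,
$q_{\pi,j}=y_{\pi,j}$.
\item[(F2)] $q_{\pi,0}\oplus\dots\oplus q_{\pi,d}=1$ at the last position $\pi$
of each clause.
\item[(F3)] If $\pi$ is odd, then $x_\pi=1$. This is required for every $\pi$
with a positive label.
\item[(F4)] If $\pi$ is odd, then $x_{\pi'}=0$. This is required for every base
variable $z$, every $\pi$ with label $\lnot z$, and every $\pi'$ with label $z$.
\end{enumerate}

\begin{lemma}\label{lem:upper}
The formula $\varphi_{k,r}$ is an unsatisfiable $k$-CNF of size $2^{O(k^2r)}$,
and it has an OBDD refutation of size $2^{O(k^2r)}$.
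\end{lemma}

\begin{proof}
Each constraint has at most $d+2=k$ variables, and there are $\Lambda N$
positions. This gives the width and the size. Suppose that there is a satisfying
assignment. By (F1) and (F2), every $C\in\beta$ has an odd position. Set $z=1$ if
and only if $x_\pi=1$ for some $\pi$ with label $z$. By (F3) and (F4), the label
of every odd position is then true. This satisfies $\beta$, a contradiction.

Order the variables by cell, then by clause of $\beta$, then by position. The
clauses (F4) for one base variable $z$ form a product $\psi_z\otimes\chi_z$. Here
$\psi_z$ says that no position with label $\lnot z$ is odd, and $\chi_z$ says that
$x_{\pi'}=0$ at all positions with label $z$. List the clauses (F1)--(F3) first,
and then these products one after another, each lexicographically.

An initial segment consists of some clauses (F1)--(F3), some complete products,
and at most two partial products. To evaluate it, we store the values at the
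current and the preceding position, and one bit recording a violation. For each
product we also store two bits, saying which of its factors have been falsified.
The bits for $z$ are needed only while we read the two adjacent cells containing
$z$. So at most $2R+1$ products need memory at any time. This makes $O(R)$ bits,
and Lemma~\ref{lem:memory} applies. \qed
\end{proof}

\subsection{A Random Encoding}

The \emph{seed} of a clause $C\in\beta$ consists of the following random choices:
\begin{itemize}
\item a uniform window $w_C\in[N]$;
\item for each position $\pi$ of $C$, a uniform vector $u_\pi\in\{0,1\}^{d+1}$ of
even parity;
\item for each position $\pi$ of $C$ with a positive label, a bit $b_\pi$ that is
$1$ with probability $\delta$.
\end{itemize}
All choices, for all clauses, are independent.

A \emph{selection} $s$ picks a literal $s_C\in C$ for every $C\in\beta$. The
positions $(C,w_C,s_C)$ are called \emph{selected}. For any assignment $\alpha$ to
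the base variables and any selection $s$, we define an assignment
$\enc(\alpha,s)$ to the variables of $\varphi_{k,r}$:
\begin{itemize}
\item $(y_{\pi,0},\dots,y_{\pi,d})$ is $u_\pi$, with bit $0$ flipped if $\pi$ is
selected;
\item the variables $q_{\pi,j}$ are determined by (F1);
\item if $\pi$ has label $z$, then $x_\pi=\alpha(z)$ when $\pi$ is selected or
$b_\pi=1$, and $x_\pi=0$ otherwise.
\end{itemize}
The odd positions are exactly the selected ones. Changing $s_C$ affects only
variables in window $w_C$ of $C$, since every later $q_{\pi,0}$ includes exactly
one flip in either case. The bits $b_\pi$ create decoys, so that the variables
$x_\pi$ do not reveal this window.

For a $d$-DNF $F$, let $F^*(\alpha,s)$ be its value at $\enc(\alpha,s)$. We
define two sets, which depend on the seeds.
\begin{itemize}
\item $K(F)$ is the set of clauses $C\in\beta$ such that the function $F^*$
depends on $s_C$.
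\item $V(F)$ is the set of base variables $z$ with the following property: for
some $(\alpha,s)$ in which no $s_C$ is the positive literal $z$, raising
$\alpha(z)$ from $0$ to $1$ changes $F^*$ from $1$ to $0$.
\end{itemize}

\begin{lemma}\label{lem:axiom}
If $F$ is a clause of $\varphi_{k,r}$ and $F^*(\alpha,s)=0$, then $\alpha$
falsifies $s_C$ for some $C\in K(F)$.
\end{lemma}

\begin{proof}
The encoding always satisfies (F1) and (F2). So $F$ belongs to a constraint (F3)
or (F4) whose position $\pi$ is selected, say $\pi=(C,w_C,s_C)$. In case (F3) we
have $s_C=z$ and $\alpha(z)=x_\pi=0$. In case (F4) we have $s_C=\lnot z$ and
$x_{\pi'}=1$, so $\alpha(z)=1$. Changing $s_C$ makes $\pi$ even and $F$ true.
Hence $C\in K(F)$. \qed
\end{proof}

The next lemma is the reason for the exact threshold: a term with $d$ literals
cannot meet all $d+1$ rails.

\begin{lemma}\label{lem:few}
For every $d$-DNF $F$, each of the events $|K(F)|\geq r$ and $|V(F)|\geq r$ has
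probability at most $2^{-r^2}$.
\end{lemma}

\begin{proof}
Give each term of $F$ a \emph{type} $\tau=(J,W,j)$. Here $J$ is the set of clauses
of $\beta$ to which its variables belong, $W$ is the set of labels of its
variables $x_\pi$, and $j$ is the first rail from which it has no variable. Both
$J$ and $W$ have at most $d$ elements. Let $F_\tau$ consist of the terms of type
$\tau$, in a fixed order. Then $F_\tau^*$ depends only on the restrictions $s_J$
and $\alpha_W$ and on the seeds of the clauses in $J$. If a change of
$(\alpha,s)$ turns $F^*$ from $1$ to $0$, it does the same to some $F^*_\tau$.

There are at most $(\Lambda+1)^d$ pairs $(J,s_J)$ and at most $(\Lambda+1)^d$
pairs $(W,\alpha_W)$. Each of the two families of events below therefore has at
most $Q$ members. We apply Lemma~\ref{lem:owners} to each with $\eta=d\delta$.
This suffices, because $(Qd\delta)^{\lceil r/d\rceil}\leq 2^{-r^2}$.

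\smallskip\noindent\emph{The set $K(F)$.}
The independent random variables are the seeds. For each $\tau$, $s_J$,
$\alpha_W$ and $C\in J$, consider the event that $F_\tau^*$ is $1$ at
$(\alpha_W,s_J)$ and becomes $0$ after some change of $s_C$. Its support is $J$
and its owner is $C$. Every member of $K(F)$ owns an event that occurs.

Fix all seeds except that of $C$, and extend $(\alpha_W,s_J)$ arbitrarily to
$(\alpha,s)$. Let $Y$ be the restriction of $\enc(\alpha,s)$ to the variables at
the positions of $C$, omitting rail $j$. It determines the first true term of
$F_\tau$, if there is one. Let $I(Y)$ be the set of windows of $C$ in which this
term has a variable, and let $I(Y)=\emptyset$ if no term is true. Then
$|I(Y)|\leq d$, and the event implies $w_C\in I(Y)$.

Let $\mu_w$ be the distribution of $Y$ given $w_C=w$. Let $\mu$ be the
distribution that $Y$ would have if no position of $C$ were selected. Any $d$
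coordinates of $u_\pi$ are uniform and independent. Hence the $y$- and
$q$-variables in $Y$ have the same distribution under $\mu_w$ and $\mu$, and they
are independent of the $x$-variables. The $x$-variables are mutually independent,
and their distributions differ in at most one place, where a variable is $1$ with
probability $1$ instead of $\delta$. Thus $\mu_w(Y)\leq\mu(Y)/\delta$ for every
value of $Y$, and
\[
\Pr[w_C\in I(Y)]=\frac1N\sum_Y\sum_{w\in I(Y)}\mu_w(Y)
\leq\frac{d}{\delta N}=d\delta .
\]

\smallskip\noindent\emph{The set $V(F)$.}
Fix all windows $w_C$ and all vectors $u_\pi$. For a base variable $z$, let
$\xi_z$ be the tuple of the bits $b_\pi$ with label $z$. These tuples are
independent. Take $\tau$, $s_J$, $\alpha_W$ and $z\in W$ such that $\alpha_W(z)=0$
and no clause in $J$ selects $z$. Consider the event that raising $z$ changes
$F^*_\tau$ from $1$ to $0$. Its support is $W$ and its owner is $z$. Every member
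of $V(F)$ owns an event that occurs.

Fix all tuples except $\xi_z$. Before $z$ is raised, all $x_\pi$ with label $z$
are $0$, so the first true term of $F_\tau$, if any, does not depend on $\xi_z$.
Afterwards, its variables $x_\pi$ with label $z$ have the values $b_\pi$, and its
other variables are unchanged. It becomes false with probability at most
$d\delta$. \qed
\end{proof}

Next we bound the number of zeros that a line can remember. Split each column
into $7r$ groups of size $2d$, and choose live variables as in
Lemma~\ref{lem:hit}. Put
\[
H(F,s)=V(F)\cup\{\var(s_C)\mid C\in K(F)\},
\]
where $\var(\lambda)$ is the variable of the literal $\lambda$.

\begin{definition}\label{def:tame}\normalfont
Given the seeds and the live variables, a $d$-DNF $F$ is \emph{tame} if
$|K(F)|<r$, $|V(F)|<r$, and the following holds. Whenever $F^*(\alpha,s)=0$ and
all zeros of $\alpha$ are live, there is a set $X$ of fewer than $2r^2$ zeros of
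$\alpha$ such that $F^*(\alpha',s')=0$ for every $\alpha'$ that agrees with
$\alpha$ on $H(F,s)\cup X$ and every $s'$ that agrees with $s$ on $K(F)$.
\end{definition}

\begin{lemma}\label{lem:tame}
Fix seeds for which $|K(F)|<r$ and $|V(F)|<r$. Then $F$ is tame with probability
at least $1-2^{-r^2}$ over the choice of the live variables.
\end{lemma}

\begin{proof}
Fix $s$ on $K(F)$, which determines $H=H(F,s)$, and fix $\alpha$ on $H$. The
number of ways to do this is at most $(2R)^r4^r\leq2^{r^2}$, since
$8R\leq112r^2\leq2^r$ for $r\geq15$. Now $F^*$ is a function $f$ of the base
variables outside $H$.

This function is monotone. Indeed, let $z\notin H$. No clause in $K(F)$ selects
$z$, and we may choose the remaining selections different from $z$ without
changing $f$. As $z\notin V(F)$, raising $z$ cannot decrease $f$.

For fixed $s$, the encoding replaces each variable by a constant or a base
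variable. So $f$ has a $d$-DNF. By monotonicity we may discard its contradictory
terms and delete the negative literals from the others. Let $\mathcal H$ be the
family of the resulting sets of variables. Then $f$ is $0$ exactly when the zeros
of its argument hit $\mathcal H$.

We take for $X$ a minimal hitting set among these zeros. By Lemma~\ref{lem:hit},
except with probability $2^{-2r^2}$, every minimal hitting set consisting of live
variables has fewer than $2r^2$ elements. A union bound over the at most
$2^{r^2}$ initial choices finishes the proof. \qed
\end{proof}

\subsection{The Invariant of the Adversary}\label{sec:adv}

For $0\leq i,p<2^h$, let $\dist(i,p)$ be the least $t\geq0$ with
$\lfloor i/2^t\rfloor=\lfloor p/2^t\rfloor$. This is the height of the lowest
common ancestor of the leaves $i$ and $p$ in a complete binary tree.

\begin{definition}\normalfont
A pair $(\alpha,s)$ is \emph{good} for $F$ if the following hold.
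\begin{enumerate}
\item[(G1)] $F^*(\alpha,s)=0$.
\item[(G2)] $\alpha$ satisfies $s_C$ for every $C\in K(F)$.
\item[(G3)] All zeros of $\alpha$ are live.
\item[(G4)] There is a cell $p$ such that, for every column $Z_i$, the number
$c_i(\alpha)$ is odd if and only if $i\leq p$, and
$c_i(\alpha)\leq 2r+\dist(i,p)$.
\end{enumerate}
\end{definition}

The parity condition in (G4) says that $\alpha$ satisfies all cells except $p$.

\begin{lemma}\label{lem:step}
Let $F,F_1,F_2$ be tame and $F_1\wedge F_2\models F$. If $F$ has a good pair, then
so does $F_1$ or $F_2$.
\end{lemma}

\begin{proof}
Let $(\alpha,s)$ be good for $F$, with cell $p$. Put $H=H(F,s)$, take $X$ from
Definition~\ref{def:tame}, and let $U=H\cup X$. Then $|H|<2r$ and
$|U|<2r(r+1)$.

Call an index $i$ \emph{busy} if $Z_i$ contains at least $2r$ variables of $U$, or
if cell $i$ contains a clause of $K(F_1)\cup K(F_2)$. (For $i=0$ only the second
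condition applies.) At most $r+(2r-2)<h$ indices are busy. The $h$ sets
\[
I_t=\{i\mid\dist(i,p)=t\},\qquad 1\leq t\leq h,
\]
are nonempty and disjoint. So some $I_t$ has no busy index. Choose $p'\in I_t$,
and construct $\alpha'$ from $\alpha$ in two stages.
\begin{enumerate}
\item In each column $Z_i$ with $i\in I_t$, set all variables outside $U$ to $1$.
Fewer than $2r$ zeros remain in such a column.
\item In each column whose parity now differs from the one that (G4) requires for
$p'$, change one live variable outside $H$ from $1$ to $0$.
\end{enumerate}
The second stage is possible. A column has $7r$ live variables, of which at most
$2r+h=5r$ are zeros and fewer than $2r$ lie in $H$. Since $X$ consists of zeros,
$\alpha'$ agrees with $\alpha$ on $U$. Clearly $\alpha'$ satisfies (G3) and has
the parities required for $p'$. We check the bound in (G4).
\begin{itemize}
\item Let $\dist(i,p)>t$. The indices at distance at most $t$ from $p$ form an
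interval that contains $p$ and $p'$ but not $i$. So $i\leq p$ if and only if
$i\leq p'$, and the column is unchanged. Moreover $\dist(i,p')=\dist(i,p)$.
\item Let $\dist(i,p)=t$. Then $c_i(\alpha')\leq(2r-1)+1=2r$.
\item Let $\dist(i,p)<t$. Then $\dist(i,p')=t$ and
$c_i(\alpha')\leq c_i(\alpha)+1\leq2r+t$.
\end{itemize}

As $p'$ is not busy, $\alpha'$ satisfies every clause of $K(F_1)\cup K(F_2)$. For
each such clause outside $K(F)$, let $s'_C$ be a literal that is true under
$\alpha'$. Elsewhere put $s'_C=s_C$. For $C\in K(F)$ the literal $s_C$ is still
true, because its variable lies in $H$. Thus $(\alpha',s')$ satisfies (G2) for
both $F_1$ and $F_2$. By tameness $F^*(\alpha',s')=0$, so $F_1^*$ or $F_2^*$ is
also $0$ at this pair. \qed
\end{proof}

\subsection{Formulas with Wide Clauses}

For Theorem~\ref{th:wide} we encode the pigeonhole principle. From here to the
end of the section, $r$ is large, $N=2^r$ and $d=\lfloor\sqrt r\rfloor$.

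There are $r+1$ pigeons, and the $r$ holes are the residues modulo $r$. Split the
\emph{positions} $1,\dots,rN$ into $N$ \emph{windows} of $r$ consecutive
positions. For each pigeon $i$ and $1\leq t<rN$, take a \emph{block} $X_{i,t}$ of
$N^3$ variables. A block is \emph{full} if all its variables are $1$. By
convention $X_{i,0}$ is full and $X_{i,rN}$ is not. Pigeon $i$ \emph{stops} at $t$
if $X_{i,t-1}$ is full and $X_{i,t}$ is not, and it then \emph{occupies} the hole
$t\bmod r$.

That pigeon $i$ does not stop at $t$ is expressed by the clauses
\[
x'\vee\bigvee_{x\in X_{i,t-1}}\lnot x\qquad(x'\in X_{i,t}).
\]
For $t=1$ the negative literals are absent. For $t=rN$ there is a single clause,
without $x'$. Let $\sigma_{i,g}$ be the set of these clauses for all
$t\equiv g\pmod r$. The CNF
\[
\theta_r=\bigcup_{i=2}^{r+1}\ \bigcup_{g=0}^{r-1}
\Bigl(\sigma_{i,g}\otimes\bigcup_{i'<i}\sigma_{i',g}\Bigr)
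\]
says that no two pigeons occupy the same hole.

\begin{lemma}\label{lem:wideupper}
The CNF $\theta_r$ is unsatisfiable, has size $2^{O(r)}$, and has an OBDD
refutation of size $2^{O(r)}$.
\end{lemma}

\begin{proof}
Every pigeon stops somewhere, so $\theta_r$ is unsatisfiable. Its size is
polynomial in $N$. Order the variables by pigeon and then by block. List the
products by increasing $i$, each lexicographically.

To evaluate an initial segment, we store whether the preceding block was full and
whether the current one is full so far. This lets us detect each falsified clause
of any $\sigma_{i,g}$ when its last variable is read. For each hole we store
whether an earlier pigeon occupies it and whether the current pigeon does. These
$2r$ bits decide the complete products. Four more bits decide the two partial
products, and one bit records a violation. Lemma~\ref{lem:memory} applies with
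$2r+O(1)$ bits. \qed
\end{proof}

Suppose that $N$ variables of each block have been declared \emph{kept}. The
\emph{seed} of pigeon $i$ consists of a uniform window $w_i$ and, in each of its
blocks, a uniform kept variable called the \emph{mark}. All these choices are
independent. To \emph{place pigeon $i$ at $t$} means to set the marks of the
blocks $X_{i,t'}$ with $t'\geq t$ to $0$, and all its other variables to $1$. The
pigeon then stops at $t$ and nowhere else.

Let $s$ be any map from pigeons to holes. For a DNF $F$, let $F^*(s)$ be its
value when each pigeon $i$ is placed at the position in window $w_i$ that is
congruent to $s_i$. Let $K(F)$ be the set of pigeons $i$ such that $F^*$ depends
on $s_i$.

\begin{lemma}\label{lem:widefew}
If every term of $F$ has at most $d$ kept variables, then $|K(F)|\geq r/3$ with
probability at most $N^{-d/6}$.
\end{lemma}

\begin{proof}
Variables that are not kept always have the value $1$. For a set $J$ of at most
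$d$ pigeons, let $F_J$ consist of the terms whose kept variables belong to exactly
the pigeons in $J$. For each $i\in J$ and each choice of $s$ on
$J\setminus\{i\}$, consider the event that $F_J^*$ is not constant as a function
of $s_i$. Its support is $J$ and its owner is $i$. There are at most
$d(r+1)^{2d}$ events, and every member of $K(F)$ owns one that occurs.

Fix all seeds except that of $i$. Let $f(t)$ be the value of $F_J$ when pigeon $i$
is placed at $t$ and the other pigeons of $J$ are placed according to $s$. The
function $f$ depends on the marks of $i$ but not on $w_i$. Moving the pigeon from
$t+1$ to $t$ changes only the mark of $X_{i,t}$, and the placement at $t+1$ does
not depend on which variable is this mark. By considering the first true term, we
get
\[
\Pr[f(t+1)=1\text{ and }f(t)=0]\leq d/N .
\]
The changes of $f$ alternate in direction. So the expected number of $t$ with
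$f(t)\neq f(t+1)$ is at most $1+2rd\leq3rd$. The event requires such a change
inside the window $w_i$, and therefore has probability at most $3rd/N$.

For large $r$ we have $d(r+1)^{2d}\cdot3rd/N\leq N^{-1/2}$.
Lemma~\ref{lem:owners} gives the bound $N^{-r/(6d)}\leq N^{-d/6}$. \qed
\end{proof}

\section{The Main Results}\label{sec:main}

We now combine the lemmas. An inference with one premise is treated as having two
equal premises.

\begin{proof}[of Theorem~\ref{th:sim}]
Certify all OBDDs by Lemma~\ref{lem:cert}. The empty prefix lies in $A_0$, and
$\varphi_L\models\bot$. So the sequent $\varphi_L\seq\bot$ has been derived. Since
$\varphi_L\subseteq\varphi$, this sequent is the empty clause.

The derivation has $O(n^5)$ lines, each a $(k-1)$-DNF with $O(n)$ terms. The
representatives can be found level by level in the reduced OBDDs. Each implication
that has to be tested asks whether the conjunction of at most two OBDDs implies a
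clause, which is decidable in polynomial time \cite{B}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:narrow}]
We take $\varphi_{k,r}$, with the parameters of Section~\ref{sec:formula}. The
upper bounds are Lemma~\ref{lem:upper}. Suppose that there is a $\Res(k-2)$
refutation with fewer than $2^{r^2-1}$ lines. By Lemma~\ref{lem:few} and a union
bound, we can fix seeds such that $|K(F)|<r$ and $|V(F)|<r$ for every line $F$. By
Lemma~\ref{lem:tame}, we can then fix live variables such that every line is tame.

The last line has a good pair: take the all-ones assignment, any selection, and
the cell $p=0$. Repeated use of Lemma~\ref{lem:step} leads to an initial line
with a good pair. By (G1) this line is not a tautology, so it is a clause of
$\varphi_{k,r}$. Lemma~\ref{lem:axiom} now contradicts (G2). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:wide}]
We take $\theta_r$, with $N=2^r$ and $d=\lfloor\sqrt r\rfloor$. The upper bounds
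are Lemma~\ref{lem:wideupper}. Suppose that there is a $\Res(N)$ refutation of
size less than $N^{d/6}=2^{\Omega(r^{3/2})}$.

Split each block into $N$ groups of $N^2$ variables, and independently keep one
uniformly random variable from each group. A term with at most $N$ variables has
more than $d$ kept variables with probability at most
$\binom{N}{d+1}N^{-2(d+1)}\leq N^{-d}$. So we can fix the kept variables such that
this happens to no term of the refutation. By Lemma~\ref{lem:widefew}, we can then
fix seeds such that $|K(F)|<r/3$ for every line $F$.

We walk backwards from the last line, maintaining a map $s$ that is injective on
$K(F)$ and satisfies $F^*(s)=0$. At the last line any map will do. Let $F$ have the
premises $F_1$ and $F_2$. The set $K(F)\cup K(F_1)\cup K(F_2)$ has fewer than $r$
pigeons, so we can make $s$ injective on it by changing values outside $K(F)$.
This preserves $F^*(s)=0$, and we move to a false premise.

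The walk ends at a false clause $F$ of $\theta_r$. This clause can be false only
when two particular pigeons $i\neq i'$ stop at two particular congruent positions.
Hence $s_i=s_{i'}$, and changing either value makes $F$ true. Thus
$i,i'\in K(F)$, which contradicts injectivity. \qed
\end{proof}

\section{Conclusions}\label{sec:con}

The polynomial simulation proposed in \cite{T} becomes true once resolution may
use conjunctions with one literal fewer than the widest input clause. For every
fixed clause width $k\geq3$ this is optimal. For unrestricted CNFs, lines of depth
two in the original variables suffice, but their terms must be allowed polynomial
width.

We have not tried to optimise the exponent $5$. Our lower bounds are
quasi-polynomial, so they do not give the exponential separation asked for in
\cite{GZ}. Finally, the simulation relies on a single linear order of the
variables, through the shared sets $A_i$. We do not know whether it extends to
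refutations with reordering \cite{BIKS}, or to join refutations with structured
circuits in place of OBDDs \cite{BM}.

\end{document}
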